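# Direct Search for Smoothly Constrained Optimization Using Only Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic direct search method is described for minimizing a function $f$ on $R^n$ subject to $q$ continuously differentiable constraints, which may include equalities. The method needs only to be told which of two points has the lower objective value, and which has the lower Euclidean constraint violation $h$. If the iterates are bounded, then either they cluster at an infeasible stationary point of $h$, or $h$ tends to zero along them. In the second case, suppose that near each cluster point $f$ is Lipschitz and the constraints satisfy an error bound. Then every cluster point of the full sequence is a Karush-Kuhn-Tucker (KKT) point in the sense of Clarke. The corresponding theorem of Dennis, Price and Coope requires estimates of the constraint gradients, linear independence of the active gradients and strict differentiability of $f$, and it applies to a subsequence. A complexity bound is also proved, for problems with bounded Lipschitz gradients, a bounded range of objective values and a uniform error bound. For $\epsilon\le 1/(2\sqrt n)$, and up to logarithmic factors, some iterate is an $\epsilon$-KKT point or an infeasible $\epsilon$-stationary point of $h$ within $O(n\epsilon^{-2})$ evaluations of $f$ and $O(n\min\{n,q\}\epsilon^{-2})$ evaluations of $h$.

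**Keywords:** derivative free optimization, filter, frames, comparison oracle, error bound, non-smooth analysis, evaluation complexity

## 1. Introduction

A filter ranks points by objective value and by constraint violation, and never weighs one against the other. It is natural to ask whether these two rankings alone are enough to solve a nonlinear program, and at what cost. The pattern search filter method of Audet and Dennis (2004) uses nothing else, but its fixed set of directions can leave it at a point which is not a KKT point.

Dennis, Price and Coope (2004) overcome this by using more information. They align their frames with estimated constraint gradients, bend them towards the feasible region, and demand sufficient decrease through an envelope. The constraints are continuously differentiable inequalities with linearly independent active gradients. Their main result, Theorem 5.3, concerns the feasible cluster points of a particular subsequence of iterates. Such a point is a KKT point if the objective is strictly differentiable there. If the objective is only Lipschitz, its Clarke derivative is shown to be non-negative along one set of generators of the tangent cone, which does not imply stationarity.

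Mesh adaptive direct search (Audet and Dennis, 2006) and the progressive barrier (Audet and Dennis, 2009) return to comparisons, and use asymptotically dense sets of directions. Audet, Denorme et al. (2026) give a version without a mesh. The analysis of Audet and Dennis permits non-smooth constraints, and gives Clarke stationarity at limits of refining subsequences provided the refining directions are dense and the hypertangent cone is non-empty. The covering step of Audet, Bouchet and Bourdin (2024) yields local minimizers, provided the feasible region lies in the closure of its interior. Both geometric conditions fail for regular equality constraints.

Other methods use the numerical values of the constraints. Fasano et al. (2014) treat Lipschitz inequalities with an exact penalty function under a Mangasarian-Fromovitz condition. For smooth problems, KKT points are obtained under such a condition by Brilli et al. (2024) and Larson et al. (2026), and under constant positive linear dependence by Diniz-Ehrhardt et al. (2011). The penalty and interior point method of Audet, Brilli et al. (2026) accepts non-smooth problems with equalities, but its Clarke stationarity result is for inequality constrained problems.

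On smooth unconstrained problems, direct search with sufficient decrease makes the gradient smaller than $\epsilon$ within $O(n^2\epsilon^{-2})$ evaluations (Vicente, 2013). Gratton et al. (2019) treat linear constraints, and Dzahini et al. (2024) survey the field. Zhang and Li (2024) show that $O(n\epsilon^{-2})$ comparisons suffice in the unconstrained case, up to logarithms. If every constraint value is available, finite difference methods for composite functions (Davar and Grapiglia, 2025) can be applied to an exact penalty function. We know of no polynomial bound for non-convex constraints which are seen only through comparisons of their total violation.

In this paper we show that the two rankings are enough when the constraints are smooth and satisfy an error bound. Theorem 5.2 improves the theorem of Dennis, Price and Coope in four respects:

- Neither constraint gradients nor function values are supplied to the method.
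- Linear independence is weakened to an error bound, so equalities and redundant constraints are allowed.
- For a Lipschitz objective the conclusion holds along all tangent directions, and multipliers exist.
- The conclusion holds at every cluster point of the full sequence, unless the method is attracted to an infeasible stationary point of the violation.

Both theorems assume bounded iterates. Ours assumes that the objective is Lipschitz near all cluster points, whereas theirs needs this only at the point under study. Theorem 5.3 adds an evaluation bound for the same method on problems with Lipschitz gradients and a uniform error bound. For a fixed number of constraints it agrees, up to logarithms, with the unconstrained bound of Zhang and Li.

Several ingredients are borrowed. Bending a step into the admissible region follows Dennis, Price and Coope. A shrinking tolerance on the violation is used in the progressive barrier, and for thin feasible regions by Martínez and Sobral (2013). Karabag et al. (2021) recover gradient directions from comparisons and use them as cutting planes for convex functions. Our Procedure D is a variant of the bisection scheme of Zhang and Li. Cutting through centroids is due to Levin (1965) and Newman (1965), and prescribed step lengths with simple decrease appear in Bergou et al. (2020). The new elements are a way to set the tolerance at the right order of magnitude without seeing any value, a bending procedure whose number of cuts depends essentially on $q$ rather than $n$, and the analysis of the resulting method.

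The problem is

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,q, \tag{1}$$

where $q\ge1$, $f$ takes values in $R\cup\{+\infty\}$, and $c:R^n\to R^q$ is continuously differentiable with Jacobian $J$. An equality is written as two opposite inequalities. The feasible region is $\Omega$, unmarked norms are Euclidean, and $B(x,r)$ is a closed ball. The constraint violation is

$$h(x)=\|[c(x)]_+\|.$$

The *error bound* holds at $z\in\Omega$ if there is a $\mu>0$ such that

$$\operatorname{dist}(x,\Omega)\le\mu\,h(x)\quad\text{for all $x$ near $z$}. \tag{2}$$

This is so for affine constraints (Hoffman, 1952). It is also so if the constraints, before any equality is split, satisfy the Mangasarian-Fromovitz condition at $z$ (Robinson, 1976). In particular, it follows from linear independence.

### 1.1. Filters and comparisons

The method may ask whether $f(x)\le f(y)$, and whether $h(x)\le h(y)$. The answers are exact. It knows $n$ and $q$, but no Lipschitz or error bound constant, and it is not told whether a point is feasible. Its iterates are therefore unchanged if $f$ and $h$ are composed with unknown strictly increasing functions. An *evaluation* is the submission of a new point for comparison. In all procedures below the numbers of evaluations and comparisons have the same order.

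As in the progressive barrier, very little of the filter is stored. We keep an incumbent $x$ and an upper limit on the violation. Since the limit cannot be held as a number, it is represented by a *barrier point* $y_{\max}$.

## 2. The algorithm

The frame of size $r$ about a point $p$ is

$$\Phi(p,r)=\{p\pm re_i: i=1,\dots,n\},$$

where $e_i$ is the $i$th coordinate vector. The algorithm works in passes, each with a fixed step length $\delta$. A pass first tries to reduce $h$ to the order of $\delta$, and then reduces $f$ in the region $h\le h(y_{\max})$.

Two procedures are called. Procedure D (Section 3) returns a unit vector $u(\phi,p)$, which approximates the direction of $\nabla\phi(p)$ when $\phi$ is smooth enough. Procedure B (Section 4) bends the step from $x$ towards a target $w$. It returns a point $b(x,w)\in B(x,\delta)$ which is either $x$ or has passed the admission test below.

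**The algorithm**

1. Choose $x=x^{(0)}$, and a sequence $v_0,v_1,\dots$ of non-zero vectors which is dense in the unit ball. Set $m=1$.
2. Set $\delta=\delta^{(m)}=2^{-m}$ and $s=m+\lceil\log_2 n\rceil$.
3. *Restoration.* Do the following at most $\delta^{-2}$ times. Let $x'=x-\delta u(h,x)$. If $x'$ and all points of $\Phi(x',\delta/2)$ have strictly lower $h$ than $x$, move $x$ to $x'$. Otherwise go to Step 4.
4. Set $z^{(m)}=x$ and $y_{\max}=x$.
5. *Descent.* For $j=1,\dots,\delta^{-2}$, let $2^l$ be the largest power of two dividing $j$, compute
$$b_1=b\big(x,\;x-u(f,x)\big),\qquad b_2=b\big(x,\;x+\delta v_l\big),$$
and replace $x$ by a point of least $f$ among $x,b_1,b_2$.
6. Increment $m$ and go to Step 2.

**The admission test for a point $p$**

(a) If $h(p)\le h(y_{\max})$, admit $p$.

(b) Otherwise, if the barrier has not yet been raised in this pass, raise it by replacing $y_{\max}$ with a point of greatest $h$ in $\{p\}\cup\Phi(p,\delta)$, and admit $p$.

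(c) Otherwise, reject $p$.

The iterates $x^{(k)}$ are the successive values of $x$, one for each restoration move and one for each descent iteration. Every point evaluated in pass $m$ lies within $2\delta\le 1$ of an iterate.

Frames take over the role of the envelope. In Step 3 a whole frame about the new point must improve on the old point, which forces a sufficient decrease in $h$ where $\nabla h$ is not small. In the admission test, the worst point of a frame lifts the barrier by an amount of order $\delta$. This leaves room to move along a curved equality constraint, while the lifts remain summable over the passes.

The two trial points of Step 5 have separate purposes. The point $b_2$ gives stationarity for Lipschitz objectives, and $b_1$ gives the evaluation bound for smooth ones.

Section 3 establishes what comparisons on frames reveal about $h$. Section 4 describes and analyses the bending procedure. The main theorems are proved in Section 5, and Section 6 discusses their scope.

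## 3. Frames and normal directions

The following assumption is in force in this section and the next.

**Assumption 3.1.** There are a convex set $X$ containing every ball $B(x^{(k)},1)$, a constant $M\ge1$, and a non-decreasing function $\omega$ such that
$$\|J(p)\|\le M,\qquad \|J(p)-J(y)\|\le\omega(\|p-y\|)\qquad\forall\,p,y\in X.$$

If the iterates are bounded, this holds with $X$ compact and $\omega(t)\to0$ as $t\downarrow0$. Errors in pass $m$ are measured by

$$\beta=\beta^{(m)}=\delta+\omega(2\delta)+\sqrt n\,\omega(\delta^2/n). \tag{3}$$

We often use the elementary inequality

$$\Big\|u-\frac g{\|g\|}\Big\|\le\frac{2\|g-Au\|}{\|g\|}\qquad(g\ne0,\ \|u\|=1,\ A\ge0). \tag{4}$$

### 3.1. The constraint violation

The function $h$ is Lipschitz on $X$ with constant $M$. It is continuously differentiable outside $\Omega$, with
$$\nabla h(p)=J(p)^T\lambda_p,\qquad\lambda_p=[c(p)]_+/h(p).$$

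**Theorem 3.1.** *Let $p\in X$ be infeasible and let $y\in X$. Then*

$$h(y)\ge h(p)+\nabla h(p)^T(y-p)-\omega(\|y-p\|)\|y-p\|. \tag{5}$$

*If $M\|y-p\|<h(p)$, then $y$ is infeasible and*

$$\|\nabla h(y)-\nabla h(p)\|\le\omega(\|y-p\|)+\frac{2M^2\|y-p\|}{h(p)}. \tag{6}$$

*If $\Phi(p,r)\subset X$, then*

$$\max_{\Phi(p,r)}h\ge h(p)+r\Big(\frac{\|\nabla h(p)\|}{\sqrt n}-\omega(r)\Big). \tag{7}$$

**Proof:** The vector $\lambda_p$ is non-negative and has unit length. Thus $h(y)\ge\lambda_p^Tc(y)$, with equality at $y=p$. The mean value theorem applied to $\lambda_p^Tc$ gives (5).

Next, $\|[c(y)]_+-[c(p)]_+\|\le M\|y-p\|$. If this is less than $h(p)$, then $h(y)>0$, and (4) gives $\|\lambda_y-\lambda_p\|\le2M\|y-p\|/h(p)$. This implies (6).

Finally, some point $y$ of the frame has $\nabla h(p)^T(y-p)=r\|\nabla h(p)\|_\infty$, and so (7) follows from (5). □

### 3.2. Directions from comparisons

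**Procedure D: calculation of $u(\phi,p)$**

(i) Put $t=\delta^2/n$. Find $e\in\{\pm e_1,\dots,\pm e_n\}$ maximizing $\phi(p+te)$.

(ii) For each $i=1,\dots,n$, bisect the interval $[-1,1]$ a total of $s$ times. If $\alpha$ is the current midpoint, keep the upper half when $\phi(p+t\alpha e)\le\phi(p+te_i)$, and the lower half otherwise. Let $\alpha_i$ be the midpoint of the final interval.

(iii) Return the unit vector along $(\alpha_1,\dots,\alpha_n)^T$.

Each $\alpha_i$ is an odd multiple of $2^{-s}$, so the output is defined for any $\phi$. At most $2n+ns\le3ns$ evaluations are used.

**Theorem 3.2.** *Suppose that $|\phi(p+tv)-\phi(p)-tg^Tv|\le t\nu$ for all $\|v\|\le1$. Then there is an $A\ge0$ such that*

$$\|g-A\,u(\phi,p)\|\le2\sqrt n\,\nu+\delta\|g\|. \tag{8}$$

**Proof:** Put $A_0=g^Te$. The choice of $e$ gives $A_0\ge\|g\|_\infty-2\nu$. If $A_0<0$, then $\|g\|\le2\sqrt n\,\nu$ and we take $A=0$.

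Let $A_0\ge0$. Every interval $[\alpha^-,\alpha^+]$ in the $i$th bisection satisfies
$$\alpha^-A_0\le g_i+2\nu,\qquad\alpha^+A_0\ge g_i-2\nu.$$
This is true for $[-1,1]$ by the lower bound on $A_0$, and each comparison preserves it. The final interval has half-length $2^{-s}\le\delta/n$, so
$$|\alpha_iA_0-g_i|\le2\nu+\delta\|g\|/n.$$
Hence (8) holds with $A=A_0\|(\alpha_1,\dots,\alpha_n)\|$. □

### 3.3. Restoration and the barrier

**Theorem 3.3.** *Consider a trial point $x'$ generated from $x$ in Step 3.*

(i) *If the move is made and $x'$ is infeasible, then*
$$h(x)-h(x')\ge\frac\delta2\Big(\frac{\|\nabla h(x')\|}{\sqrt n}-\beta\Big).$$

(ii) *If $x$ is infeasible and*
$$\|\nabla h(x)\|\ge16M\Big(\beta+\frac{3M^2\delta}{h(x)}\Big), \tag{9}$$
*then the move is made and $h(x)-h(x')\ge\delta\|\nabla h(x)\|/2$.*

**Proof:** Part (i) follows from (7) at $x'$ with $r=\delta/2$, because $h<h(x)$ on that frame.

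For part (ii), put $g=\nabla h(x)$ and $\bar\nu=\beta+3M^2\delta/h(x)$. Since $\|g\|\le M$, condition (9) gives $h(x)\ge48M^2\delta$. By (6), $\|\nabla h-g\|\le\bar\nu$ on $B(x,3\delta/2)$.

Also by (6), Theorem 3.2 applies with $\nu=\omega(t)+2M^2t/h(x)$, and $\sqrt n\,\nu\le\bar\nu$. The right side of (8) is thus at most $2\bar\nu+M\delta\le3M\bar\nu$. By (4), $g^Tu(h,x)\ge\|g\|-6M\bar\nu$. Therefore
$$h(x')\le h(x)-\delta\|g\|+7M\bar\nu\delta\le h(x)-\tfrac9{16}\delta\|g\|.$$
On $\Phi(x',\delta/2)$, the value of $h$ exceeds $h(x')$ by at most $\delta(\|g\|+\bar\nu)/2\le\frac{17}{32}\delta\|g\|$. As $\frac{17}{32}<\frac9{16}$, the move is made. □

For the analysis only, we give each pass a numerical barrier level $\theta=\theta^{(m)}$. If the barrier is raised during pass $m$, let $\theta$ be the value of $h(y_{\max})$ after the raise. Otherwise let $\theta=h(z^{(m)})+2M\delta$.

**Theorem 3.4.** *A point tested in pass $m$ is admitted if and only if its violation is at most $\theta^{(m)}$. Every iterate from $z^{(m)}$ to $z^{(m+1)}$ inclusive satisfies*

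$$h\le\theta^{(m)}\le h(z^{(m)})+2M\delta^{(m)}. \tag{10}$$

*The sequence $\{h(z^{(m)})\}$ converges, and $h(x^{(k)})\le h(x^{(0)})+2M$ for all $k$.*

**Proof:** Until a raise occurs, all tested points are admitted and satisfy $h\le h(z^{(m)})\le\theta$. A point which causes a raise is admitted and satisfies $h\le\theta$. After the raise, the test is precisely $h\le\theta$. This proves the first statement. It also proves the left inequality in (10), since restoration moves reduce $h$.

Procedure B tests only points within $\delta$ of the current iterate. At a raise, that iterate has $h\le h(z^{(m)})$ and lies within $2\delta$ of the new barrier point. This gives the right inequality.

By (10), the sequence $h(z^{(m)})+4M\delta^{(m)}$ is non-increasing. Its first term is at most $h(x^{(0)})+2M$, and the remaining claims follow. □

## 4. Bent steps

We seek an admissible point of $B(x,\delta)$ which is nearly as close as possible to a target $w\ne x$. By (5), the admissible part of this ball is almost convex, so cutting planes can be used. The relevant normals lie close to the range of $J(x)^T$. The cuts are therefore made in a subspace $E$, which is enlarged only when a normal is found to be far from it.

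**Procedure B: calculation of $b(x,w)$**

Start with $b=x$, $E=\operatorname{span}\{w-x\}$ and $K=(x+E)\cap B(x,\delta)$. Set $Q=2qs$ and $\eta=\delta$. Repeat the following steps while the number of cuts made is less than $2s\dim E$.

(i) Let $p$ be the centroid of $K$ in $x+E$.

(ii) Choose a vector $a\in E$ as follows.

- *Ball cut.* If $\|p-x\|>\delta$, set $a=p-x$. Otherwise apply the admission test to $p$.
- *Target cut.* If $p$ is admitted, set $a=p-w$, and replace $b$ by $p$ if $\|p-w\|<\|b-w\|$.
- *Barrier cut.* If $p$ is rejected, calculate $u=u(h,p)$. If $\operatorname{dist}(u,E)>\eta$, let $e$ be the unit vector along the component of $u$ orthogonal to $E$, and *enlarge* by setting
$$E\leftarrow E+\operatorname{span}\{e\},\qquad K\leftarrow K+[-\delta,\delta]e,\qquad\eta\leftarrow2^{1/Q}\eta.$$
Whether or not $E$ was enlarged, let $a$ be the orthogonal projection of $u$ onto $E$.

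(iii) If $a=0$, replace it by $w-x$. Make the cut $K\leftarrow\{y\in K:a^T(y-p)\le0\}$.

On termination, return $b$.

An enlargement does not move the centroid. It can occur only while $\eta<1$, and hence at most $Qm$ times. Thus

$$\dim E\le\min\{n,\;3qs^2\}, \tag{11}$$

and the procedure makes at most $2s\min\{n,3qs^2\}$ cuts. It does not evaluate $f$.

We use the theorem of Grünbaum (1960): a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)$ of its volume.

**Theorem 4.1.** *For every $\bar y\in B(x,\delta/2)$, there are a point $y\in B(\bar y,\delta^2)$ and a target or barrier cut $(a,p)$ with $a^T(y-p)>0$.*

**Proof:** With $r=\dim E$, consider the ratio $\operatorname{vol}_r(K)/(2\delta)^r$. It starts at one and is unchanged by enlargements. Each cut multiplies it by at most $1-\exp(-1)<2^{-1/2}$. At termination it is therefore less than $2^{-sr}\le(\delta/n)^r$.

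An $r$-dimensional ball of radius $\delta^2$ contains a cube of side $2\delta^2/\sqrt r$, whose ratio is $(\delta/\sqrt r)^r\ge(\delta/n)^r$. So the final $K$ contains no such ball.

Each cut vector is orthogonal to all directions added later. The final $K$ is thus the intersection of all the half-spaces with a cube of side $2\delta$ centred at $x$ in $x+E$. Since $B(\bar y,\delta^2)\subset B(x,\delta)$, the projection of this ball onto $x+E$ is an $r$-dimensional ball of radius $\delta^2$ inside the cube. Some point of the projection must violate a cut.

Projection does not change $a^T(y-p)$, because $a\in E$. Hence some $y\in B(\bar y,\delta^2)$ violates the same cut. It is not a ball cut, because $\|y-x\|\le\delta$. □

The accuracy of the barrier cuts depends on a lower bound for $\|\nabla h\|$.

**Definition 4.1.** For $\sigma\in(0,1]$, put $\kappa=M/\sigma$ and $\zeta=233\kappa^3\beta$. Pass $m$ is *$\sigma$-regular* if

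(a) $\sqrt n\,\zeta\le1/16$; and

(b) $\|\nabla h\|\ge\sigma$ at every infeasible point within $\delta$ of an iterate from which a descent iteration of the pass starts.

**Theorem 4.2.** *In a $\sigma$-regular pass,*

$$\theta\ge\frac{\sigma\delta}{2\sqrt n}. \tag{12}$$

*Moreover, with $\gamma=23\kappa^2\beta$, every barrier cut $(a,p)$ satisfies*

$$\Big\|a-\frac{\nabla h(p)}{\|\nabla h(p)\|}\Big\|\le5\gamma. \tag{13}$$

**Proof:** Condition (a) implies $\sqrt n\,\beta\le\sigma/2$, $\delta\le1/(2\kappa)$ and $5\gamma<1$. If the barrier is not raised, (12) is immediate. If it is raised at $p$, then $p$ is infeasible, and (7) gives $\theta\ge\delta(\sigma/\sqrt n-\beta)$. This proves (12).

Let $p$ be a rejected centroid and let $u=u(h,p)$. Then $h(p)>\theta\ge Mt$, where $t=\delta^2/n$. By (6) and (12), Theorem 3.2 applies with
$$g=\nabla h(p),\qquad\nu=\omega(t)+4M\kappa\delta/\sqrt n.$$
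The right side of (8) is at most $2\beta+8M\kappa\delta+M\delta\le11M\kappa\beta$. Hence, by (4),

$$\big\|u-g/\|g\|\big\|\le22\kappa^2\beta. \tag{14}$$

Let $W$ be the range of $J(x)^T$, which has dimension at most $q$. Since $\|g-J(x)^T\lambda_p\|\le\beta$, we obtain
$$\operatorname{dist}(u,W)\le22\kappa^2\beta+\beta/\sigma\le\gamma.$$

We claim that fewer than $Q$ enlargements in one call are made with $\eta\ge2\gamma$. Suppose otherwise, and let $U$ be the $n\times Q$ matrix whose columns are the vectors $u$ from $Q$ of them, in order. Each column is farther than $2\gamma$ from the span of the earlier ones. So $Q\le n$ and $\det(U^TU)>(4\gamma^2)^Q$.

The columns have unit length, so the $q$ largest eigenvalues of $U^TU$ are each at most $Q\le n$. Projecting the columns onto $W$ gives a matrix of rank at most $q$, at squared Frobenius distance at most $Q\gamma^2$ from $U$. By the Eckart-Young theorem, the other $Q-q\ge Q/2$ eigenvalues sum to at most $Q\gamma^2$. The arithmetic-geometric mean inequality now gives
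$$(4\gamma^2)^Q<n^q(2\gamma^2)^{Q-q}.$$
Since $\gamma\ge\delta$, this implies $2^Q<(n/\delta^2)^q\le2^{2sq}=2^Q$, which is impossible. The claim follows.

Initially $\eta=\delta<2\gamma$. After its last value below $2\gamma$, the threshold $\eta$ is increased at most $Q$ times. Hence $\eta<4\gamma$ throughout the call. The projection used in a barrier cut is therefore within $4\gamma$ of $u$, and in particular is non-zero. Together with (14), this proves (13). □

The next theorem is the only property of the bent step that the convergence analysis needs. The unknown level $\theta$ does not appear in it.

**Theorem 4.3.** *Let $b=b(x,w)$ be calculated in a $\sigma$-regular pass. For every $d$ with $\|d\|\le\delta/(8\kappa)$,*

$$\|b-w\|\le\|x+d-w\|+\frac2\sigma\,[h(x+d)-h(x)]_++3\zeta\delta. \tag{15}$$

**Proof:** Put $\theta'=\theta-\sigma\zeta\delta$. This is non-negative by (12) and Definition 4.1(a). We first move $x+d$ below the level $\theta'$, by a standard argument from the theory of error bounds (Ioffe, 1979). Let $\bar y$ minimize the continuous coercive function
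$$y\mapsto[h(y)-\theta']_++\frac\sigma2\|y-x-d\|.$$
Comparing with $y=x+d$, and using $h(x)\le\theta$, gives

$$\|\bar y-x-d\|\le\frac2\sigma[h(x+d)-h(x)]_++2\zeta\delta. \tag{16}$$

The right side is at most $\delta/4+\delta/8$, so $\bar y\in B(x,\delta/2)$. If $h(\bar y)>\theta'$, then $\bar y$ is infeasible and its minimality gives $\|\nabla h(\bar y)\|\le\sigma/2$, contrary to regularity. Hence $h(\bar y)\le\theta'$.

Take $y$ and $(a,p)$ from Theorem 4.1, and note that $\|y-p\|\le2\delta$. If this were a barrier cut, then (5), (13) and $h(p)>\theta$ would give
$$h(\bar y)\ge h(y)-M\delta^2>\theta-10M\gamma\delta-2\beta\delta-M\delta^2\ge\theta-233M\kappa^2\beta\delta=\theta'.$$
So it is a target cut. Then either $p=w$ or $(p-w)^T(y-p)>0$, and in both cases
$$\|b-w\|\le\|p-w\|\le\|y-w\|\le\|\bar y-w\|+\delta^2.$$
Now (15) follows from (16) and $\delta\le\zeta$. □

## 5. Convergence results

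We first treat feasibility. This needs no constraint qualification and no assumption on $f$.

**Theorem 5.1.** *If the iterates are bounded, exactly one of the following holds:*

(i) *$h(z^{(m)})$ has a positive limit, and $\nabla h$ vanishes at every cluster point of $\{z^{(m)}\}$; or*

(ii) *$h(x^{(k)})\to0$.*

**Proof:** Assumption 3.1 holds with $\beta^{(m)}\to0$, and $h(z^{(m)})$ converges by Theorem 3.4. If the limit is zero, (10) gives (ii).

Let the limit be positive, and suppose that $\nabla h(z)\ne0$ at a cluster point $z$ of $\{z^{(m)}\}$. Choose $R,a_0>0$ so that $h\ge a_0$ and $\|\nabla h\|\ge a_0$ on $B(z,2R)$. For large $m$, condition (9) holds throughout this ball.

Take such an $m$ with $z^{(m)}\in B(z,R)$. By Theorem 3.3(ii), Step 3 did not end with a failed test, so it made $\delta^{-2}$ moves. The last $\lfloor R/\delta\rfloor$ of them started in $B(z,2R)$. Together they reduced $h$ by at least $\lfloor R/\delta\rfloor\delta a_0/2$, which tends to $Ra_0/2$. However, by (10) the whole reduction in Step 3 is at most
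$$h(z^{(m-1)})+2M\delta^{(m-1)}-h(z^{(m)}),$$
which tends to zero. This is a contradiction. □

For a function which is Lipschitz near $z$, the Clarke derivative is
$$f^\circ(z;d)=\limsup_{x\to z,\ t\downarrow0}\frac{f(x+td)-f(x)}t.$$
It is the support function of the non-empty compact convex set $\partial f(z)$. If $f$ is strictly differentiable at $z$, then $\partial f(z)=\{\nabla f(z)\}$ (Clarke, 1990). For $z\in\Omega$, let
$$T(z)=\{d:\nabla c_i(z)^Td\le0\ \text{ whenever }c_i(z)=0\}.$$
This cone contains every direction tangent to $\Omega$ at $z$.

**Theorem 5.2.** *Let the iterates be bounded, and let case* (ii) *of Theorem* 5.1 *hold. Suppose that the error bound* (2) *holds at each cluster point of $\{x^{(k)}\}$, and that $f$ is Lipschitz near each of them. Then every cluster point $z^*$ of $\{x^{(k)}\}$ is feasible and has the following properties:*

(i) *$f^\circ(z^*;d)\ge0$ for all $d\in T(z^*)$; and*

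(ii) *there is a $\lambda\ge0$ with $0\in\partial f(z^*)+J(z^*)^T\lambda$ and $\lambda^Tc(z^*)=0$.*

*If $f$ is strictly differentiable at $z^*$, then $z^*$ is a KKT point in the classical sense.*

**Proof:** The set $Z$ of cluster points is a compact subset of $\Omega$, and $\operatorname{dist}(x^{(k)},Z)\to0$. Take $X$ compact in Assumption 3.1, with $\omega(t)\to0$ as $t\downarrow0$. The proof has four parts.

*Late passes are regular.* Let $p$ be an infeasible point near some $z\in Z$, and apply (5) with $y$ a feasible point nearest to $p$. Using (2), we obtain
$$\|\nabla h(p)\|\ge\frac{h(p)}{\operatorname{dist}(p,\Omega)}-\omega(\operatorname{dist}(p,\Omega))\ge\frac1{2\mu}$$
when $p$ is close enough to $z$. By compactness, there are $\sigma\in(0,1]$ and $G,R_0>0$ with two properties on each ball $B(z,R_0)$, $z\in Z$. The function $f$ is Lipschitz there with constant $G$, and $\|\nabla h\|\ge\sigma$ at the infeasible points. Since $\beta^{(m)}\to0$, all sufficiently late passes are $\sigma$-regular.

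*The objective values converge.* In a late pass, each restoration move to an infeasible point reduces $h$ by at least $\sigma\delta/(4\sqrt n)$, by Theorem 3.3(i). No move can follow a move to a feasible point. So Step 3 makes at most

$$1+\frac{4\sqrt n\,\theta^{(m-1)}}{\sigma\delta^{(m)}} \tag{17}$$

moves. The levels $\theta^{(m)}$ are bounded, so this is eventually less than $\delta^{-2}$. Step 3 then ends with a failed test at $z^{(m)}$. Once $16M\beta\le\sigma/2$, Theorem 3.3(ii) implies
$$h(z^{(m)})\le96M^3\delta^{(m)}/\sigma.$$

By (10), $\theta^{(m)}=O(\delta^{(m)})$. Thus (17) is bounded independently of $m$. Each late restoration move increases $f$ by at most $G\delta^{(m)}$, and descent iterations do not increase $f$. The increases are therefore summable from some iterate on. As $f$ is bounded near $Z$, the sequence $f(x^{(k)})$ has a finite limit.

*A descent direction gives a decrease of order $\delta$.* Suppose that (i) fails for some $z^*\in Z$ and $d\in T(z^*)$. Scale $d$ so that $\|d\|\le1/(8\kappa)$, and write $f^\circ(z^*;d)=-4a_0<0$. Choose $\tau>0$ with $G(2\tau+2\tau/\sigma)\le a_0/2$, and choose $l$ with $\|v_l-d\|\le\tau$.

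There is an $R\in(0,R_0/3)$ such that, for all $x\in B(z^*,2R)$ and all small $\delta$,

$$f(x+\delta d)\le f(x)-3a_0\delta,\qquad h(x+\delta d)\le h(x)+\tau\delta. \tag{18}$$

The first inequality follows from the definition of $f^\circ$. For the second, write
$$c(x+\delta d)=c(x)+\delta J(z^*)d+\rho,\qquad\|\rho\|\le\omega(2R+\delta)\delta\le\tau\delta.$$
Constraints inactive at $z^*$ are negative at $x+\delta d$ when $R$ and $\delta$ are small. Those active at $z^*$ satisfy $[c_i(x+\delta d)]_+\le[c_i(x)]_++|\rho_i|$. This gives (18).

Consider a late descent iteration which starts at $x\in B(z^*,2R)$ and uses $v_l$. Apply Theorem 4.3 with $w=x+\delta v_l$ and displacement $\delta d$. It gives
$$\|b_2-x-\delta d\|\le(2\tau+2\tau/\sigma+3\zeta)\delta.$$
Since $\zeta\to0$, eventually

$$f(b_2)\le f(x+\delta d)+a_0\delta\le f(x)-2a_0\delta. \tag{19}$$

*These decreases accumulate.* Take an arbitrarily late iterate $x^{(k)}\in B(z^*,R/2)$. Let it belong to pass $m$, and put $N=\lfloor R/(4\delta^{(m)})\rfloor$. If at least $N$ descent iterations remain in pass $m$, consider the first $N$ of them. Otherwise consider the first $N$ descent iterations of pass $m+1$.

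Between $x^{(k)}$ and the end of this block there are at most $2N$ descent iterations and a bounded number of restoration moves. Each has length at most $\delta^{(m)}$. So for large $m$ the whole block lies in $B(z^*,2R)$.

The vector $v_l$ is used once in every $2^{l+1}$ consecutive descent iterations of a pass. By (19), the block reduces $f$ by at least
$$2a_0\delta^{(m+1)}\lfloor N/2^{l+1}\rfloor,$$
which tends to $a_0R/2^{l+3}>0$. This contradicts the convergence of $f(x^{(k)})$, and proves (i).

Finally, apply the minimax theorem to $\xi^Td$ for $\xi\in\partial f(z^*)$ and $d\in T(z^*)\cap B(0,1)$. By (i), some $\xi\in\partial f(z^*)$ satisfies $\xi^Td\ge0$ for all $d\in T(z^*)$. Farkas' lemma gives (ii). □

We now bound the work done by the same algorithm on smooth problems.

**Assumption 5.1.** There are a convex set $X$ containing every ball $B(x^{(k)},1)$, and constants $L>0$, $M\ge1$, $\sigma\in(0,1]$, $\bar h>0$ and $\Delta>0$, such that:

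(a) on $X$, both $\nabla f$ and $J$ exist, have norm at most $M$, and are Lipschitz with constant $L$;

(b) $\|\nabla h(x)\|\ge\sigma$ whenever $x\in X$ and $0<h(x)\le\bar h$; and

(c) $h(x^{(0)})\le\Delta$, and the values of $f$ at any two iterates differ by at most $\Delta$.

Part (b) is the uniform version of the error bound. If $X$ is compact and (2) holds at each of its feasible points, the first part of the preceding proof shows that suitable $\sigma$ and $\bar h$ exist.

**Theorem 5.3.** *Let Assumption* 5.1 *hold. There is a constant $C$, depending only on $L,M,\sigma,\bar h$ and $\Delta$, with the following property. For every $0<\epsilon\le1/(2\sqrt n)$, within*

$$C\,n\,\epsilon^{-2}\log(1/\epsilon)\quad\text{evaluations of }f$$

*and*

$$C\,n\min\{n,\;q\log^2(1/\epsilon)\}\,\epsilon^{-2}\log^2(1/\epsilon)\quad\text{evaluations of }h,$$

*the algorithm generates an iterate $x$ for which one of the following holds:*

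(i) *$h(x)>\bar h$ and $\|\nabla h(x)\|\le\epsilon$; or*

(ii) *there is a $\lambda\ge0$ with $\|\lambda\|\le4M/\sigma$ such that*
$$\|\nabla f(x)+J(x)^T\lambda\|\le\epsilon,\qquad h(x)\le\epsilon,\qquad\sum_{i=1}^q\lambda_i|c_i(x)|\le\epsilon.$$

**Proof:** The constants $C_0$ and $C_1$, and those implied by $O(\cdot)$, depend only on $L,M,\sigma,\bar h$ and $\Delta$. Assumption 3.1 holds with $\omega(t)=Lt$, so $\beta\le(1+3L)\delta$ and $\zeta=O(\delta)$.

Let $m$ be the first pass with $\delta\le\epsilon/C_0$, where $C_0\ge1$ is large enough for the finitely many requirements below. Then $\delta>\epsilon/(2C_0)$. Suppose that no iterate up to the end of this pass satisfies (i). We show that one satisfies (ii).

*Restoration.* Put $\ell=96M^3\delta/\sigma$, and consider a point $x$ in Step 3 with $h(x)\ge\ell$. If $h(x)\le\bar h$, then $\|\nabla h(x)\|\ge\sigma$, and (9) holds provided $16M\beta\le\sigma/2$. If $h(x)>\bar h$, then $\|\nabla h(x)\|>\epsilon$, and (9) holds provided $16M(\beta+3M^2\delta/\bar h)\le\epsilon$. Both provisos hold for large $C_0$.

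In either case the move is made, and it reduces $h$ by at least $\sigma\epsilon\delta/2$. If $h(z^{(m)})\ge\ell$, then $\delta^{-2}$ such moves were made, with a total reduction of at least $\sigma C_0/2$. For large $C_0$ this exceeds the bound $\Delta+2M$ on $h$ given by Theorem 3.4. Hence $h(z^{(m)})<\ell$, and

$$\theta\le\ell+2M\delta=O(\delta). \tag{20}$$

For large $C_0$ we have $\theta+M\delta\le\bar h$. We also have $\sqrt n\,\zeta\le1/16$, because $\sqrt n\,\delta\le1/(2C_0)$. So pass $m$ is $\sigma$-regular.

*Descent.* One of the $\delta^{-2}$ descent iterations reduces $f$ by at most $\Delta\delta^2$. Let it start at $x$, and write $g=\nabla f(x)$, $u=u(f,x)$, $c=c(x)$ and $J=J(x)$. Theorem 3.2, with $\nu=Lt/2$, gives an $A\ge0$ such that
$$\|g-Au\|\le(L+M)\delta.$$
For large $C_0$ this implies $A\le2M$.

Every vector $v$ satisfies
$$1+u^Tv\le\|u+v\|\le1+u^Tv+\|v\|^2/2.$$
Theorem 4.3 with $w=x-u$ therefore gives, for all $\|d\|\le\delta/(8\kappa)$,
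$$u^T(b_1-x)\le u^Td+\frac2\sigma[h(x+d)-h(x)]_++4\zeta\delta.$$
Multiply this by $A$, and use the three estimates
$$-\Delta\delta^2\le f(b_1)-f(x)\le Au^T(b_1-x)+O(\delta^2),$$
$$Au^Td\le g^Td+O(\delta^2),\qquad h(x+d)\le\|[c+Jd]_+\|+L\delta^2/2.$$
The result, with $C_1$ independent of $C_0$, is

$$g^Td+4\kappa\big[\,\|[c+Jd]_+\|-h(x)\big]_+\ge-C_1\delta^2\qquad\forall\,\|d\|\le\delta/(8\kappa). \tag{21}$$

*Multipliers.* The second term of (21) is the maximum of $\lambda^T(c+Jd)-\pi h(x)$ over the compact convex set
$$\{(\lambda,\pi):\lambda\ge0,\ \|\lambda\|\le\pi\le4\kappa\}.$$
By the minimax theorem, one pair $(\lambda,\pi)$ serves for all $d$. Minimizing over $d$ gives
$$\frac\delta{8\kappa}\|g+J^T\lambda\|+\pi h(x)-\lambda^Tc\le C_1\delta^2.$$
Since $\lambda^T[c]_+\le\pi h(x)$, we have $\pi h(x)-\lambda^Tc\ge\lambda^T[-c]_+\ge0$. Consequently
$$\|g+J^T\lambda\|\le8\kappa C_1\delta,\qquad h(x)\le\theta,\qquad\sum_i\lambda_i|c_i|\le C_1\delta^2+4\kappa\theta.$$
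By (20), all three quantities are at most $\epsilon$ for large $C_0$. This is (ii).

*The evaluation count.* A restoration test uses $O(ns)$ evaluations of $h$. A descent iteration uses $O(ns)$ evaluations of $f$ and makes two calls to Procedure B. By (11), each call makes $O(s\min\{n,qs^2\})$ cuts, at $O(ns)$ evaluations of $h$ per cut. These bounds hold in every pass, whether or not it is regular.

Passes $1,\dots,m$ contain $O(4^m)=O(\epsilon^{-2})$ tests and iterations in total. In all of them $s=O(\log(1/\epsilon))$, because $n\le\epsilon^{-2}$ and $\epsilon\le1/2$. Multiplying gives the stated bounds. □

## 6. Summary

A direct search method has been given which sees a nonlinear program only through the two rankings used by a filter. Frames supply both a test of sufficient decrease and a barrier of the right height. Cutting planes in a small subspace bend trial steps beneath that barrier. No active set is estimated and no generators of a tangent cone are formed, which is why an error bound can replace linear independence.

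With bounded iterates, the method either clusters at an infeasible stationary point of the violation or becomes asymptotically feasible. In the second case, an error bound and a Lipschitz objective near the cluster points make all of them KKT points in the sense of Clarke. Under the smoothness and uniformity conditions of Assumption 5.1, and for a fixed number of constraints, the evaluation bound is linear in $n$ and quadratic in $1/\epsilon$, apart from logarithms.

The analysis relies on exact comparisons, continuously differentiable constraints and the Euclidean form of $h$. It does not cover the non-smooth constraints allowed by the progressive barrier. Theorem 5.3 shows that a good iterate has occurred but does not identify it. It counts evaluations only, and excludes the considerable arithmetic cost of computing centroids. We do not claim that its bounds are optimal, and the method has not been tested numerically.

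## References

C. Audet, P.-Y. Bouchet, and L. Bourdin, "Convergence towards a local minimum by direct search methods with a covering step," arXiv:2401.07097, 2024.

C. Audet, A. Brilli, Y. Diouane, S. Le Digabel, E. J. Silva, and C. Tribes, "A penalty-interior point method combined with MADS for equality and inequality constrained optimization," arXiv:2601.20811, 2026.

C. Audet and J. E. Dennis Jr., "A pattern search filter method for nonlinear programming without derivatives," *SIAM Journal on Optimization* vol. 14, pp. 980–1010, 2004.

C. Audet and J. E. Dennis Jr., "Mesh adaptive direct search algorithms for constrained optimization," *SIAM Journal on Optimization* vol. 17, pp. 188–217, 2006.

C. Audet and J. E. Dennis Jr., "A progressive barrier for derivative-free nonlinear programming," *SIAM Journal on Optimization* vol. 20, pp. 445–472, 2009.

C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes, "Adaptive direct search algorithms with relaxable and quantifiable constraints," arXiv:2607.05183, 2026.

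E. H. Bergou, E. Gorbunov, and P. Richtárik, "Stochastic three points method for unconstrained smooth minimization," *SIAM Journal on Optimization* vol. 30, pp. 2726–2749, 2020.

A. Brilli, A. L. Custódio, G. Liuzzi, and E. J. Silva, "Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search," arXiv:2407.21634, 2024.

F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

D. Davar and G. N. Grapiglia, "TRFD: A derivative-free trust-region method based on finite differences for composite nonsmooth optimization," *SIAM Journal on Optimization* vol. 35, 2025.

J. E. Dennis Jr., C. J. Price, and I. D. Coope, "Direct search methods for nonlinearly constrained optimization using filters and frames," *Optimization and Engineering* vol. 5, pp. 123–144, 2004.

M. A. Diniz-Ehrhardt, J. M. Martínez, and L. G. Pedroso, "Derivative-free methods for nonlinear programming with general lower-level constraints," *Computational and Applied Mathematics* vol. 30, pp. 19–52, 2011.

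K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, "Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms," arXiv:2403.05322, 2024.

G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi, "A linesearch-based derivative-free approach for nonsmooth constrained optimization," *SIAM Journal on Optimization* vol. 24, pp. 959–992, 2014.

S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, "Direct search based on probabilistic feasible descent for bound and linearly constrained problems," *Computational Optimization and Applications* vol. 72, pp. 525–559, 2019.

B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics* vol. 10, pp. 1257–1261, 1960.

A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* vol. 49, pp. 263–265, 1952.

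A. D. Ioffe, "Regular points of Lipschitz functions," *Transactions of the American Mathematical Society* vol. 251, pp. 61–69, 1979.

M. O. Karabag, C. Neary, and U. Topcu, "Smooth convex optimization using sub-zeroth-order oracles," in *Proceedings of the AAAI Conference on Artificial Intelligence* vol. 35, 2021.

J. Larson, M. Menickelly, and L. Zebiane, "A feasible direction method with active-set identification for derivative-free optimization," arXiv:2610.17101, 2026.

A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Mathematics Doklady* vol. 6, pp. 286–290, 1965.

J. M. Martínez and F. N. C. Sobral, "Constrained derivative-free optimization on thin domains," *Journal of Global Optimization* vol. 56, pp. 1217–1232, 2013.

D. J. Newman, "Location of the maximum on unimodal surfaces," *Journal of the ACM* vol. 12, pp. 395–398, 1965.

S. M. Robinson, "Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems," *SIAM Journal on Numerical Analysis* vol. 13, pp. 497–513, 1976.

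L. N. Vicente, "Worst case complexity of direct search," *EURO Journal on Computational Optimization* vol. 1, pp. 143–153, 2013.

C. Zhang and T. Li, "Comparisons are all you need for optimizing smooth functions," arXiv:2405.11454, 2024.
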